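# Two-step paths and dimension reduction for covariates in network data

Claude

*Autonomous unpublished manuscript*

## Summary

We study networks whose connection probabilities depend on $p$ nodal covariates through an unknown function of a few unknown linear combinations. With independent observations, there is strong evidence that such combinations cannot in general be found efficiently from $O(p)$ samples. We show that in a network they can. The covariates at the two ends of paths of length two define a matrix whose leading eigenvectors capture the target directions, with no linearity condition on the covariates and no monotonicity of the link. This leads to a polynomial-time estimator with the minimax rate $\{p/(n^2\rho)+\tau^2p/n\}^{1/2}$, where $n$ is the number of nodes, $\rho$ is the edge density and $\tau$ measures latent heterogeneity. The estimator requires $n$ and $n^3\rho^2$, the order of the number of two-step paths, to exceed a constant multiple of $p$. A lower bound for low-degree polynomials matches the second requirement. Thus edges determine the attainable accuracy, while two-step paths determine when it can be attained efficiently.

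*Some key words:* Computational threshold; Graphon; Linearity condition; Minimax rate; Network; Sufficient dimension reduction.

## 1. Introduction

Many networks are recorded together with a long list of attributes for each node, and one would like to know which combinations of these attributes account for the links. Most answers start from a specified link function (Hoff et al., 2002; Graham, 2017) or from a block structure (Deshpande et al., 2018; Duranthon & Zdeborová, 2023). Zhao et al. (2022) posed the question without either. They assumed that the mean of an edge depends on the covariates through a projection $B\in\mathbb R^{p\times r}$, and estimated $B$ by eigenvectors of a weighted second-moment matrix. Given eigenvalue gaps, their estimator approaches its population version at the rate $(p/n)^{1/2}$ times a network factor. However, as §2.2 shows, that population version need not be the true projection.

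The difficulty is inherited from sufficient dimension reduction for independent data. Inverse regression (Li, 1991) works when $n/p$ is large (Lin et al., 2018), but it needs a linearity condition on the covariates and a link that is visible in low-order moments. Smoothing methods avoid these conditions (Hristache et al., 2001; Xia et al., 2002), but their initialization suffers from the curse of dimensionality; see Wu & Maggioni (2026). A monotone single-index model can be learned under a general design (Kalai & Sastry, 2009). For general links and sub-Gaussian designs, the guarantees of Chandrasekaran et al. (2024) require $p^k$ observations, with $k$ growing with the complexity of the link and the accuracy. Some such cost appears unavoidable. For every $k$ there are links for which low-degree methods need more than $p^k$ observations, even with Gaussian covariates (Damian et al., 2024).

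In this paper we show that dependence between edges sharing a node removes this obstacle. Our first contribution is an inequality that reduces the $p$ covariates to a bounded number of linear combinations, almost without loss. It uses a coverage condition on the link, which holds for every nonzero integrable function of the projected difference when the projection has full support. Our second contribution is a polynomial-time estimator with the minimax rate, free of logarithmic factors, for all $p$ up to a constant multiple of $n$. It applies to networks of bounded degree and allows arbitrary latent node effects. Our third contribution is to locate the computational threshold at $n^3\rho^2\asymp p$, although the statistical threshold is $n^2\rho\asymp p$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector $Y$, let $\|Y\|_2=(E\|Y\|^2)^{1/2}$, and let $\|Y\|_{\psi_2}$ be the largest sub-Gaussian norm of $v^TY$ over unit vectors $v$. The orthogonal projection onto a subspace, or onto the column space of a matrix, $U$ is $P_U$.

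## 2. Dimension reduction by two-step paths

### 2.1. Notation and background

Let $\zeta_i=(X_i,\xi_i)$ $(i=1,\ldots,n)$ be independent and identically distributed. The covariate $X_i\in\mathbb R^p$ is observed, while $\xi_i$ is latent and may depend on $X_i$. Given the $\zeta_i$, the entries $w_{ij}=w_{ji}$ $(i<j)$ of the adjacency matrix $W$ are independent, with

$$w_{ij}\sim{\rm Ber}\{\rho f(\zeta_i,\zeta_j)\},\qquad E\{f(\zeta_1,\zeta_2)\mid X_1,X_2\}=h(B^TX_1,B^TX_2).\tag{1}$$

Here $f$ and $h$ are unknown symmetric functions with values in $[0,1]$, and $B^TB=I_r$. The fixed dimension $r<p$ and the scale $\rho\in(0,1]$ are treated as known. Latent heterogeneity is measured by the unknown quantity

$$\tau^2=\operatorname{ess\,sup}\ {\rm var}\{f(\zeta_1,\zeta_2)\mid X_1,X_2\}.$$

Put $Z_i=B^TX_i$, $X_{ij}=(X_i,X_j)\in\mathbb R^{p\times2}$ and $Z_{ij}=B^TX_{ij}$. We identify $\mathbb R^{r\times2}$ with $\mathbb R^q$, where $q=2r$. Links depending on $B^T(X_i-X_j)$, as in Zhao et al. (2022), are a special case of (1). Let $\nu$ be the law of $Z_1$, and define

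$$S=E(X_1X_1^T),\quad M=\rho^{-2}E(w_{12}w_{23}X_1X_3^T),\quad (Kg)(z)=E\{h(z,Z_2)g(Z_2)\}.$$

We call a path $j-i-k$ a two-path, so $M$ is a cross-moment of the endpoints of a two-path.

**Proposition 1.** *The matrix $M$ is positive semidefinite and ${\rm tr}(M)\le\|S\|_{\rm op}$. For every $v\in\mathbb R^p$ and every square-integrable $g:\mathbb R^r\to\mathbb R^r$,*

$$\|B^TSv\|\le\|g(Z_1)\|_2\,(v^TMv)^{1/2}+\|Z_1-(Kg)(Z_1)\|_2\,(v^TSv)^{1/2}.\tag{2}$$

Suppose that the identity map can be approximated by functions $Kg$. Then (2) says that the columns of $SB$ lie close to the leading eigenspace of $M$. The trace bound says that the dimension of this eigenspace does not grow with $p$. The next result shows that the approximation is usually possible.

**Proposition 2.** *Let $\nu$ be sub-Gaussian and let $h$ be Lipschitz.*

*(i) If $K$ is injective on $L^2(\nu)$, then $\inf_g\|Z_1-(Kg)(Z_1)\|_2=0$, the infimum being over bounded Lipschitz maps.*

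*(ii) Let $h(z,z')=h_\infty+h_0(z-z')$, where $h_\infty$ is constant and $h_0$ is integrable and not identically zero. Then $K$ is injective if $\nu$ has full support. It is injective for every $\nu$ if the Fourier transform of $h_0$ is nonnegative.*

Some condition of this kind is needed. Joining independent observations $(X_i,Y_i)$, where $Y_i\in[0,1]$, with probability $Y_iY_j$ embeds an ordinary regression in (1), together with its computational difficulty.

### 2.2. Connections to other methods

Zhao et al. (2022) use generalized eigenvectors of $G_0=E\{(1-w_{12})(X_1-X_2)(X_1-X_2)^T\}$, relative to a matrix such as the identity or ${\rm cov}(X_1)$. This can fail even for a monotone link. Let $Z$ and $G$ be independent standard normal variables, and take

$$X=(Z,\ \sin Z-{\rm e}^{-1/2}Z+G)^T,\qquad f=\exp\{-(Z_1-Z_2)^2/4\}.$$

The covariance of $X$ is diagonal. Since $E(\sin Z_1-\sin Z_2\mid Z_1-Z_2=u)=2{\rm e}^{-1/4}\sin(u/2)$, the off-diagonal entry of $G_0$ equals $-2^{-1/2}\rho({\rm e}^{-3/8}-{\rm e}^{-1/2})\ne0$. Hence $B=(1,0)^T$ is not a generalized eigenvector. This example satisfies all our assumptions.

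Inverse regression uses the linearity condition to place the range of a candidate matrix inside the target space. Proposition 1 gives an approximate inclusion in the opposite direction, and the few spurious directions are removed afterwards. The middle node is what permits an arbitrary function $g$ in (2).

The two endpoints are conditionally independent views of the middle node. Proposition 1 is therefore related to multi-view dimension reduction (Foster et al., 2008) and to contrastive learning (Tosh et al., 2021). Altenburger & Ugander (2018) observed that friends of friends can be similar in the absence of homophily. Injectivity of $K$ is a completeness condition in the sense of Newey & Powell (2003). Reduction to a subspace of bounded dimension is an established strategy in learning theory; see Diakonikolas et al. (2026).

### 2.3. The estimator

The procedure uses function classes $\mathcal H$ and $\mathcal G$, a smooth cut-off $\chi$ supported in a bounded open set $\mathcal A_0\subset\mathbb R^q$, and tuning constants $d_0,\delta,k_0,\eta,\delta_1,\ell_0$. None of these depends on $n$, $p$, $\rho$ or $\tau$. Choose disjoint node sets $I_1,\ldots,I_4$ of size $m=\lfloor n/4\rfloor$. If a step is undefined, the output is arbitrary.

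*Step 1: screening.* Let $\rho'=\min(\rho,d_0/m)$, and retain each edge within $I_1$ independently with probability $\rho'/\rho$. Put

$$\hat M=\frac1{2\lambda}\sum(X_jX_k^T+X_kX_j^T),\qquad\lambda=3\binom m3\rho'^2(1-\rho')^{3m-8},$$

where the sum is over connected components of the retained graph that are two-paths $j-i-k$. Let $\hat{\mathcal V}$ be spanned by those of the $k_0$ leading eigenvectors of $\hat M$ whose eigenvalues exceed $2\delta$. Set $\hat{\mathcal U}=\hat S^{-1}\hat{\mathcal V}$, where $\hat S=m^{-1}\sum_{i\in I_1}X_iX_i^T$.

*Step 2: pilot estimate.* Take a $\delta_1$-net of the orthonormal $r$-frames in $\hat{\mathcal U}$. Take finite $\delta_1$-nets within $\mathcal H$ and $\mathcal G$ for the supremum norm on the ball of radius $1/\delta_1$. For each resulting candidate $(B',h',g')$, write

$$h'_{ij}=h'(B'^TX_{ij}),\qquad v_{ij}=B'^TX_i-h'_{ij}\,g'(B'^TX_j).$$

Let $\hat Q_1$ be the average of $h_{ij}'^2-2h'_{ij}w_{ij}/\rho$ over pairs in $I_2$. Let $\hat Q_2$ be the average of $v_{ij}^Tv_{ik}$ over $\lfloor m/3\rfloor$ fixed disjoint triples $(i,j,k)$ in $I_2$. Choose $(\tilde B,\tilde h,\tilde g)$ to minimize $\hat Q_1$ subject to $\hat Q_2\le3\eta^2$.

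*Step 3: refinement.* Let $\mathcal T=\{V\in\mathbb R^{p\times r}:\tilde B^TV=0\}$, $\tilde a=\chi\nabla\tilde h$ and

$$(DV)_{ij}=\langle\tilde a(\tilde B^TX_{ij}),V^TX_{ij}\rangle.$$

Put $\ell_t=2^{-t}\ell_0$, and let $b_t$ be the largest integer power of two not exceeding $\ell_t^{1/(2q+1)}$. Let $\phi_t$ be the vector of tensor-product B-splines of order $s=2q+2$ on the grid $b_t\mathbb Z^q$ whose supports lie in $\mathcal A_0$, multiplied by $b_t^{-q/2}$.

Start from $B_0=\tilde B$. While $\ell_t>1/n$, let $(\hat V,\hat\theta)$ minimize

$$\sum_{i\in I_3,\,j\in I_4}\{\chi(B_t^TX_{ij})w_{ij}/\rho-(DV)_{ij}-\theta^T\phi_t(B_t^TX_{ij})\}^2\tag{3}$$

over $V\in\mathcal T$ and $\theta$. Set $B_{t+1}=B_t+\hat V$ if $\|\hat V\|\le2\ell_t$, and $B_{t+1}=B_t$ otherwise. The last iterate is $\hat B$.

## 3. Asymptotics

Fix a constant $L\ge1$ and a function $R:(0,1)\to(0,\infty)$.

**Assumption 1.** We have $\|X_1\|_{\psi_2}\le L$ and $\lambda_{\min}(S)\ge1/L$, and $h$ is $L$-Lipschitz.

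**Assumption 2.** For each $\eta\in(0,1)$ there is a map $g$, with supremum norm and Lipschitz constant at most $R(\eta)$, such that $\|Z_1-(Kg)(Z_1)\|_2\le\eta$.

For estimation of $B$ we also fix a bounded open set $\mathcal A\subset\mathbb R^{r\times2}$ and a smooth $\chi$ with values in $[0,1]$ and compact support in $\mathcal A$. Both are invariant under $u\mapsto Ou$ for orthogonal $O$.

**Assumption 3.** (i) On $\mathcal A$, the derivatives of $h$ of orders $1,\ldots,s$ are continuous and have norm at most $L$ as multilinear forms. (ii) On $\mathcal A$, the law of $Z_{12}$ dominates $1/L$ times Lebesgue measure. (iii) With $a=\chi\nabla h$, every $V\in\mathbb R^{p\times r}$ with $B^TV=0$ satisfies

$$E\,{\rm var}\{\langle a(Z_{12}),V^TX_{12}\rangle\mid Z_{12}\}\ge\|V\|^2/L.$$

Part (iii) is an identifiability condition. It holds, for suitable $L$, if $E\{a(Z_{12})a(Z_{12})^T\}$ is nonsingular and ${\rm cov}(X_1\mid Z_1)$ is bounded below on the orthogonal complement of $B$. Neither linearity nor smoothness of $E(X_1\mid Z_1)$ is required.

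In §2.3, we take $\mathcal H$ to be the symmetric $L$-Lipschitz functions with values in $[0,1]$, restricted by Assumption 3(i) when it is in force. The class $\mathcal G$ consists of the maps with supremum norm and Lipschitz constant at most $R(\eta)$. The set $\mathcal A_0$ is a fixed open neighbourhood of the support of $\chi$ with closure in $\mathcal A$. We call $(r,L,R,\mathcal A,\mathcal A_0,\chi)$ the class constants.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon,\gamma\in(0,1)$. There are tuning constants and a constant $C_0$, depending only on $(\epsilon,\gamma,r,L,R)$, such that if*

$$\min(n,n^3\rho^2)\ge C_0p,\tag{4}$$

*then the following hold with probability at least $1-\gamma$.*

*(i) The space $\hat{\mathcal U}$, of dimension at most $k_0$, satisfies $\|(I-P_{\hat{\mathcal U}})B\|\le\epsilon$.*

*(ii) For a new pair of nodes, $\|\tilde h(\tilde B^TX_{12})-h(B^TX_{12})\|_2\le\epsilon$.*

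Theorem 1 needs no density and covers discrete covariates. Our main result upgrades it to the rate

$$\epsilon_n=\left(\frac p{n^2\rho}+\frac{\tau^2p}n\right)^{1/2}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\gamma\in(0,1)$. There are tuning constants and constants $C_0,C_1$, depending only on $\gamma$ and the class constants, such that (4) implies*

$${\rm pr}(\|P_{\hat B}-P_B\|\le C_1\epsilon_n)\ge1-\gamma.$$

*The estimator takes $O(n^4\log n)$ operations. If Step 1 is replaced by $\hat{\mathcal U}=\mathbb R^p$, the same bound holds under $\min(n,n^2\rho)\ge C_0p$, at a cost exponential in $p$.*

An evaluation of one of the finitely many fixed functions in the procedure counts as one operation. The following special case has an almost arbitrary design and link.

**Corollary 1.** *Let $X_i$ be the sum of an arbitrary random vector and an independent $N(0,\Sigma_\epsilon)$ vector, where $\lambda_{\min}(\Sigma_\epsilon)\ge1/L$ and $\|X_i\|_{\psi_2}\le L$. Let $h(z,z')=h_\infty+h_0(z-z')$, where $h_0$ is Lipschitz, integrable, smooth away from the origin and not identically zero. Then Theorem 2 applies, with constants depending only on $(\gamma,r,L,h)$.*

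The corollary covers Gaussian mixtures with any number of components, and Example 1 of Zhao et al. (2022). In particular, a network of bounded average degree with $O(p)$ nodes suffices for any fixed accuracy. The rate cannot be improved.

**Theorem 3.** *For each $r$ there are class constants and $c>0$ such that, for all $n\ge2$, $p>r$, $\rho\in(0,1]$ and $\tau_0\in[0,1/2]$,*

$$\inf_{\hat B}\sup\ {\rm pr}\left[\|P_{\hat B}-P_B\|^2\ge c\min\left\{1,\frac p{n^2\rho}+\frac{\tau_0^2p}n\right\}\right]\ge\frac18,$$

*where the supremum is over models satisfying Assumptions 1–3 with $\tau\le\tau_0$.*

We next show that the two-path condition in (4) reflects a computational barrier.

**Theorem 4.** *For every $\kappa\ge1$ and $\alpha\in(0,1)$ there is a smooth, even, compactly supported $h_0\not\equiv0$, with $|h_0|\le1/4$, having the following property. Let $X_i\sim N(0,I_p)$, let $B$ be uniform on the unit sphere, and let $f=1/2+h_0\{B^T(X_1-X_2)\}$. Let $\mathbb P$ be the law of $(X,W)$, and $\mathbb Q$ the product of its two marginals. Suppose that*

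$$p\to\infty,\qquad p\le n\le p^\kappa,\qquad n^3\rho^2=o(p).$$

*Then, uniformly over polynomials $F$ in $X$ of degree at most $p^{1-\alpha}$ whose coefficients are arbitrary functions of $W$,*

$$|E_{\mathbb P}F-E_{\mathbb Q}F|\le o(1)\{{\rm sd}_{\mathbb P}(F)+{\rm sd}_{\mathbb Q}(F)\}.$$

This link is fixed and is covered by Corollary 1, so the same problem is solved at the optimal rate once $n^3\rho^2\ge C_0p$ and $n\ge C_0p$. For an example below the threshold, take $n=p^4$ and $\rho=p^{-6}$. Exhaustive search then has error of order $p^{-1/2}$, yet no statistic in Theorem 4 separates the model from independence of $X$ and $W$.

When $n^2\rho\to\infty$, accurate estimation is at least as hard as this test. One can estimate $B$ on half of the nodes and average $w_{ij}h_0\{\hat B^T(X_i-X_j)\}/\rho$ over the other half. Bounds like Theorem 4 are the customary evidence of computational hardness (Kunisky et al., 2019), but they do not prove that every polynomial-time algorithm fails.

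The upper bounds also have limits. The constants, especially the size of the search in Step 2, can be very large, and we make no claim about numerical performance. Model (1) is exchangeable, so it excludes the overlapping latent neighbourhoods that Zhao et al. (2022) also allow.

## Supplementary Material

### S1. Standard tools

Below, $c$ and $C$ denote positive constants depending only on $(r,L,\mathcal A,\mathcal A_0,\chi)$. They do not depend on $\gamma$ or on the tuning constants.

**(T1)** Let $A_1,\ldots,A_N$ be independent symmetric $p\times p$ random matrices, with $v^TA_iv$ of sub-exponential norm at most $C$ for all unit $v$. Then $E\|\sum(A_i-EA_i)\|_{\rm op}\le C\{(Np)^{1/2}+p\}$. This is Bernstein's inequality applied on a $1/4$-net (Vershynin, 2018, Chs 2 and 4).

**(T2)** For independent identically distributed $Y_1,\ldots,Y_m\in\mathbb R^k$ and any $x$, the Vapnik–Chervonenkis inequality (Vershynin, 2018, Ch. 8) gives

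$$E\sup_\theta\Big|m^{-1}\sum_i1(|\theta^TY_i|\ge x)-{\rm pr}(|\theta^TY_1|\ge x)\Big|\le C(k/m)^{1/2}.$$

**(T3)** For $1$-Lipschitz real functions $\psi_i$ and vector-valued functions $y_i(\theta)$,

$$E\sup_\theta\sum_i\sigma_i\psi_i\{y_i(\theta)\}\le2^{1/2}E\sup_\theta\sum_i\langle\boldsymbol\sigma_i,y_i(\theta)\rangle,$$

where the $\sigma_i$ and the entries of the $\boldsymbol\sigma_i$ are independent random signs (Maurer, 2016).

**(T4)** Write $b=b_t$. The spline vector $\phi_t$ has dimension at most $Cb^{-q}$, norm at most $Cb^{-q/2}$ and Lipschitz constant at most $Cb^{-q/2-1}$. It satisfies $\int(\theta^T\phi_t)^2\ge c\|\theta\|^2$, and the spans increase with $t$. For small $b$, a function vanishing outside the support of $\chi$, with derivatives up to order $s$ bounded by $C$, is uniformly within $Cb^s$ of the span. These are the usual stability, refinement and local quasi-interpolation properties of B-splines (Schumaker, 2007).

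### S2. Proofs of the propositions and Corollary 1

*Proof of Proposition 1.* Let $\mu(\zeta)=E\{f(\zeta,\zeta_1)X_1\}$. Conditioning on $\zeta_2$ gives $M=E\{\mu(\zeta_2)\mu(\zeta_2)^T\}$. For unit $v$ we have $\{v^T\mu(\zeta)\}^2\le v^TSv$, so $\|\mu(\zeta)\|^2\le\|S\|_{\rm op}$. This proves the first two claims. By (1),

$$E\{(Kg)(Z_1)X_1^Tv\}=E\{f(\zeta_1,\zeta_2)g(Z_2)X_1^Tv\}=E\{g(Z_2)\mu(\zeta_2)^Tv\}.$$

Since $B^TSv=E(Z_1X_1^Tv)$, two applications of the Cauchy–Schwarz inequality give (2). ∎

*Proof of Proposition 2.* The operator $K$ is bounded and self-adjoint, so injectivity implies that its range is dense. Bounded Lipschitz functions are dense in $L^2(\nu)$, and (i) follows.

For (ii), suppose that $K\psi=0$. The Fourier transform $\Psi$ of the signed measure $\psi\nu$ is real analytic, because $\nu$ is sub-Gaussian. It suffices to show that $\Psi$ vanishes on the nonempty open set where $\hat h_0\ne0$. Being Lipschitz and integrable, $h_0$ vanishes at infinity, and hence $h_\infty\ge0$.

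If $\nu$ has full support, the continuous function $K\psi$ vanishes everywhere. Letting its argument tend to infinity gives $h_\infty\int\psi\,d\nu=0$. Thus $h_0*(\psi\nu)=0$, so $\hat h_0\Psi=0$. If instead $\hat h_0\ge0$, the conclusion follows from

$$0=\int\psi K\psi\,d\nu=h_\infty\Big(\int\psi\,d\nu\Big)^2+(2\pi)^{-r}\int\hat h_0|\Psi|^2.\qquad∎$$

*Proof of Corollary 1.* We first note a uniformity property. Consider a family of pairs $(\nu,h)$ with injective operators and common sub-Gaussian and Lipschitz bounds. Suppose that it is compact for weak and locally uniform convergence. For each bounded Lipschitz $g$, the quantity $\|Z_1-(Kg)(Z_1)\|_2$ is continuous on this family, by uniform integrability. The open sets on which it is below $\eta$ cover the family as $g$ varies. A finite subcover gives a common $R(\eta)$.

Now write $X_i=X_i'+L^{-1/2}G_i$, with $G_i\sim N(0,I_p)$ independent of $X_i'$. Assumption 1 holds after enlarging $L$. Since $E\|B^TX_i'\|^2\le C$, the density of $Z_i$ is bounded below by a fixed positive continuous function. The laws with this lower bound and the given sub-Gaussian bound form a compact family, all with full support. Proposition 2 and the preceding paragraph give Assumption 2.

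The gradients of $h_0$ at nonzero points span $\mathbb R^r$. Otherwise $h_0$ would be constant along some direction and, being integrable, would vanish. Take $\mathcal A=\{(z,z'):\|(z,z')\|<t,\ \|z-z'\|>1/t\}$ with $t$ large, and take $\chi$ equal to one on a sufficiently large compact subset. Then Assumption 3(i) and (ii) hold, and $E\{a(Z_{12})a(Z_{12})^T\}$ is uniformly positive definite.

If $B^TV=0$, then $V^T(G_1,G_2)$ is independent of $(X_1',X_2',Z_{12})$. The conditional variance in Assumption 3(iii) is therefore at least $L^{-1}\|Va(Z_{12})\|^2$. Taking expectations and enlarging $L$ completes the proof. ∎

### S3. Proof of Theorem 1

*Part (i).* Take $d_0\le1/10$. We can generate the retained graph in two stages. First draw an Erdős–Rényi graph $\Gamma$ on $I_1$ with edge probability $\rho'$, independently of the $\zeta_i$. Then accept each of its edges with an indicator $y_{ij}\sim{\rm Ber}\{f(\zeta_i,\zeta_j)\}$.

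Let $n_2$ be the number of components of $\Gamma$ that are two-paths. By (4),

$$En_2=\lambda\ge cm^3\rho'^2\ge cd_0^2C_0p.$$

Distinct components are disjoint. Two specified disjoint two-paths are both components with probability $(1-\rho')^{-9}$ times the product of their separate probabilities. As $\lambda\rho'\le1$, it follows that ${\rm var}(n_2)\le\lambda+C\lambda^2\rho'\le C\lambda$.

Let $n_3$ count the nodes in components of $\Gamma$ with at least three edges. Each such node belongs to a connected subgraph with exactly three edges, so $En_3\le Cm^4\rho'^3\le Cd_0\lambda$.

Condition on $\Gamma$. Its two-path components contribute to $\lambda\hat M$ a sum of $n_2$ independent matrices $y_{ij}y_{ik}(X_jX_k^T+X_kX_j^T)/2$, each with mean $M$. All other terms come from disjoint paths among the $n_3$ nodes. Their total quadratic form at $v$ is bounded in absolute value by the sum of $(v^TX_j)^2$ over these nodes. Applying (T1) to both parts gives

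$$E\|\hat M-M\|_{\rm op}\le C\{(p/\lambda)^{1/2}+p/\lambda+d_0\}.$$

Also, $E\|\hat S-S\|_{\rm op}\le C(p/n)^{1/2}$. For any $\delta<1/(2L)$, choosing $d_0$ small and then $C_0$ large makes both errors at most $\delta$ with probability at least $1-\gamma/2$.

On this event $\hat M$ has at most ${\rm tr}(M)/\delta\le C/\delta$ eigenvalues above $2\delta$. Take $k_0\ge C/\delta$. Every unit $v\perp\hat{\mathcal V}$ then has $v^TMv\le3\delta$. By (2), for any $\eta'\in(0,1)$,

$$\|(I-P_{\hat{\mathcal V}})SB\|_{\rm op}\le R(\eta')(3\delta)^{1/2}+C\eta'.$$

The columns of $\hat S^{-1}P_{\hat{\mathcal V}}SB$ lie in $\hat{\mathcal U}$, and

$$B-\hat S^{-1}P_{\hat{\mathcal V}}SB=\hat S^{-1}\{(\hat S-S)B+(I-P_{\hat{\mathcal V}})SB\}.$$

Choosing $\eta'$ and then $\delta$ small proves (i).

*Part (ii).* Condition on Step 1. For a candidate, define

$$Q_1=\|h'_{12}-h(Z_{12})\|_2^2,\qquad Q_2=\|E(v_{12}\mid X_1)\|_2^2.$$

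Then $E\hat Q_1=Q_1-Eh(Z_{12})^2$ and $E\hat Q_2=Q_2$. Fix $\eta\le\epsilon$ and put $\eta_1=\eta/\{1+R(\eta)\}$.

Apply (i) with accuracy $\delta_1\le\epsilon$. The polar factor of $P_{\hat{\mathcal U}}B$ is a frame in $\hat{\mathcal U}$ within $2\delta_1$ of $B$. Moreover, ${\rm pr}(\|Z_{12}\|>1/\delta_1)\le C\delta_1^2$. Hence a candidate approximating $(B,h,g)$, with $g$ from Assumption 2, has

$$Q_1^{1/2}\le C\delta_1,\qquad Q_2^{1/2}\le\eta+C\{1+R(\eta)\}\delta_1.$$

Choose $\delta_1$ so that this candidate has $Q_1\le\eta_1^2/2$ and $Q_2\le2\eta^2$.

To control $\hat Q_1$, apply Bernstein's inequality to the edges given the $\zeta_i$, and Hoeffding's inequality to the remaining bounded U-statistic. To control $\hat Q_2$, apply Bernstein's inequality to its independent sub-exponential terms. For each candidate, both statistics are within $\eta_1^2/4$ of their means except with probability $6\exp\{-c_\eta\min(n,n^2\rho)\}$, where $c_\eta>0$ does not depend on $n$, $p$ or $\rho$.

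Even when $\hat{\mathcal U}=\mathbb R^p$, the number of candidates is at most $\exp(C'p)$, with $C'$ depending on the tuning constants. Condition (4) implies $n^2\rho=(n\cdot n^3\rho^2)^{1/2}\ge C_0p$. For large $C_0$, all the deviations are therefore at most $\eta_1^2/4$ with probability at least $1-\gamma/2$. The candidate above is then feasible, and the selected one satisfies

$$Q_1\le\eta_1^2,\qquad Q_2\le4\eta^2.\tag{5}$$

This proves (ii). It also proves (5) under $\min(n,n^2\rho)\ge C_0p$ when $\hat{\mathcal U}=\mathbb R^p$. ∎

### S4. Proof of Theorem 2

We condition on Steps 1 and 2 and assume (5), which can be arranged with probability at least $1-\gamma/3$. The data in Step 3 are independent of those steps. From here on, the only sample size condition used is $n\ge C_0p$.

The model and assumptions are unchanged if $(B,h)$ is replaced by $\{BO,h(O\,\cdot)\}$ with $O$ orthogonal. Define

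$$T=B^T\tilde B,\quad B_*=B(T^T)^{-1},\quad h_*(u)=h(Tu),\quad a_*=\chi\nabla h_*.$$

When $T$ is invertible, $h_*(B_*^TX_{ij})=h(Z_{ij})$ and $B_*-\tilde B\in\mathcal T$.

**Lemma 1.** *Given $\ell_0>0$, if $\eta$ is small enough then, after a rotation of $B$,*

$$\max\Big\{\|\tilde B-B\|,\ \|\tilde B-B_*\|,\ \sup\|\tilde a-a\|,\ \sup\|\tilde a-a_*\|\Big\}\le\ell_0.\tag{6}$$

*On $\mathcal A_0$, the derivatives of $h_*$ up to order $s$ are bounded by $C$, and the law of $B_*^TX_{12}$ dominates $c$ times Lebesgue measure. The maps $a$, $\tilde a$ and $a_*$ are bounded by $C$ and are $C$-Lipschitz.*

*Proof.* Let $\psi(z)=E\{h(z,Z_2)\tilde g(\tilde B^TX_2)\}$. By (5),

$$\|\tilde B^TX_1-\psi(Z_1)\|_2\le2\eta+R(\eta)\eta_1\le3\eta.$$

Put $V=(I-P_B)\tilde B$. Then $V^TX_1$ is also within $3\eta$ of a function of $Z_1$. Assumption 3(iii) and $\|a\|\le L$ give $\|V\|^2\le18L^3\eta^2$. Since $T^TT=I-V^TV$, rotating by the polar factor of $T$ gives

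$$\|\tilde B-B\|+\|T-I\|+\|B_*-B\|\le C\eta.$$

For small $\eta$ we have $T\mathcal A_0\subset\mathcal A$. This proves the regularity claims, and gives $\sup\|a_*-a\|\le C\eta$.

Let $F=\tilde h-h$. By (5), the Lipschitz property of $\tilde h$ and Assumption 3(ii), $\int_{\mathcal A}F^2\le C\eta^2$. Consider a ball of small radius $x$ about a point $u$ in the support of $\chi$. On this ball, the first-order Taylor polynomial of $F$ has root mean square at least $cx\|\nabla F(u)\|$ and differs from $F$ by at most $Cx^2$. Thus

$$\|\nabla F(u)\|\le C(\eta x^{-q/2-1}+x).$$

Taking $x=\eta^{2/(q+4)}$ proves (6) for small $\eta$. ∎

For arrays indexed by $I_3\times I_4$, put $\langle x,y\rangle_n=m^{-2}\sum x_{ij}y_{ij}$, with norm $\|\cdot\|_n$. The index set is a union of $m$ disjoint perfect matchings, and pairs in one matching involve disjoint nodes. Let $\Phi_t^*$ map $\theta$ to the array $\theta^T\phi_t(B_*^TX_{ij})$.

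**Lemma 2.** *Let $\upsilon\in(0,1)$ and $H=C/\upsilon$. If $\ell_0\le c$ and $C_0$ is large, then with probability at least $1-\gamma/3$, for all $V$, $\theta$ and $t$ with $\ell_t>1/n$,*

$$\big\|\,\|V^TX_{ij}\|\,\big\|_n\le C\|V\|,\tag{7}$$

$$\big\|(\|V^TX_{ij}\|-H)_+\big\|_n\le\upsilon\quad(\|V\|\le1),\tag{8}$$

$$\|DV+\Phi_t^*\theta\|_n\ge c(\|V\|+\|\theta\|)\quad(V\in\mathcal T).\tag{9}$$

*Proof.* Inequality (7) follows from (T1). It implies $\|DV\|_n\le C\|V\|$.

For (8), bound the array by the sum of $(\|V^TX_i\|-H/2)_+$ and the same expression for $j$. For fixed $\|V\|\le2$, the squares of these variables are sub-exponential with norm at most $C$. Their mean is at most $C/H^2$, because $(x-H/2)_+\le x^2/(2H)$. Their average over either node set therefore exceeds $\upsilon^2/4$ with probability at most $2\exp(-c\upsilon^4m)$. The left side of (8) is convex in $V$, and the unit ball lies in the convex hull of at most $5^{pr}$ points of norm two. A union bound proves (8).

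For (9), the expected Gram matrix of $\Phi_t^*$ is at least $cI$, by Lemma 1 and (T4). By Jensen's inequality over matchings, its expected squared Frobenius error is at most $Cb_t^{-2q}/m$. These bounds sum over $t$ to at most $Cn^{-1/(2q+1)}$. Hence, with probability as close to one as we wish,

$$\|\Phi_t^*\theta\|_n\ge c\|\theta\|\quad\text{for all }t,\theta.\tag{10}$$

We now use the small-ball argument of Koltchinskii & Mendelson (2015). Take a unit $V\in\mathcal T$, and let $V'=(I-P_B)V$ and $F=(DV)_{12}$. By (6), $\|V-V'\|\le\ell_0$ and

$$\|F-\langle a(Z_{12}),V'^TX_{12}\rangle\|_2\le C\ell_0.$$

Thus $E\,{\rm var}(F\mid Z_{12})\ge c$, while $EF^4\le C$. Let $F'$ be a conditionally independent copy of $F$ given $Z_{12}$. The Paley–Zygmund inequality gives ${\rm pr}(|F-F'|\ge2c)\ge2c$. Consequently ${\rm pr}\{|F+g(Z_{12})|\ge c\}\ge c$ for every measurable $g$.

Apply (T2) on each matching with the finest spline space, which contains all the others. The total dimension is at most $pr+Cn^{1/2}$. Jensen's and Markov's inequalities then give, with probability as close to one as we wish, $\|DV+\Phi_t^*\theta\|_n\ge c\|V\|$ for all $V\in\mathcal T$, $\theta$ and $t$. Together with (10) and $\|DV\|_n\le C\|V\|$, this proves (9). ∎

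Fix covariates satisfying Lemma 2, and let $E_X$ denote expectation given them. Put $e_{ij}=w_{ij}/\rho-h(Z_{ij})$.

**Lemma 3.** *For any fixed array $x$, and any fixed $1$-Lipschitz real functions $\psi_{ij}$ vanishing at zero,*

$$E_X\langle x,e\rangle_n^2\le Cp^{-1}\epsilon_n^2\|x\|_n^2,\tag{11}$$

$$E_X\sup_{A\in\mathbb R^{p\times2r},\,\|A\|\le2}\Big|m^{-2}\sum e_{ij}\psi_{ij}(A^TX_{ij})\Big|\le C\epsilon_n.\tag{12}$$

*Proof.* Split $e_{ij}$ into $w_{ij}/\rho-f(\zeta_i,\zeta_j)$ and $f(\zeta_i,\zeta_j)-h(Z_{ij})$. Given the $\zeta_i$, the first terms are independent and centred, with variances at most $1/\rho$. Given the covariates, the second terms are centred, have variances at most $\tau^2$, and are independent within a matching. Jensen's inequality over matchings gives (11).

For independent centred variables $z_{ij}$ on any set of pairs, symmetrization, (T3) and the Cauchy–Schwarz inequality give

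$$E\sup_{\|A\|\le2}\Big|\sum z_{ij}\psi_{ij}(A^TX_{ij})\Big|\le C\Big\{\sum E(z_{ij}^2)\|X_{ij}\|^2\Big\}^{1/2}.$$

The absolute value costs only a factor of two, since the sum vanishes at $A=0$. Apply this to all pairs for the first terms, and to each matching for the second. By (7), $m^{-2}\sum\|X_{ij}\|^2\le Cp$, and (12) follows. ∎

Fix $t$ and suppress it, so that $b^{2q+1}\le\ell\le Cb^{2q+1}$. For $\|B'-B_*\|\le\ell$, define $\Phi'$ as $\Phi^*$ with $B'$ in place of $B_*$. Let $\chi'$ and $\chi^*$ be the arrays $\chi(B'^TX_{ij})$ and $\chi(B_*^TX_{ij})$. By (T4) and (7),

$$\|\Phi'-\Phi^*\|_{\rm op}\le Cb^{-q/2-1}\ell.$$

For small $\ell_0$, inequality (9) therefore also holds for $\Phi'$, with a smaller $c$.

Let $\Theta'=(\Phi')^+D$ and $\Theta^*=(\Phi^*)^+D$, where $+$ denotes the pseudoinverse. Matrices of full column rank satisfy

$$A_1^+-A_2^+=A_1^+(A_2-A_1)A_2^++(A_1^TA_1)^{-1}(A_1-A_2)^T(I-A_2A_2^+).$$

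It follows that

$$\|\Theta'\|_{\rm op}\le C,\qquad\|\Theta'-\Theta^*\|_{\rm op}\le Cb^{-q/2-1}\ell.\tag{13}$$

**Lemma 4.** *If $\ell_0\le c/H$, there are variables $N_t\ge0$ with $E_XN_t\le C\epsilon_n$ such that, for all $\|B'-B_*\|\le\ell_t$ and all unit $V\in\mathcal T$,*

$$|\langle DV-\Phi'\Theta'V,\chi'e\rangle_n|\le N_t+C\upsilon\ell_t.$$

*Proof.* Put $\Xi'=m^{-2}\sum e_{ij}(\chi\phi)(B'^TX_{ij})$, and define $\Xi^*$ likewise. The inner product equals

$$\langle DV-\Phi^*\Theta^*V,\chi^*e\rangle_n-\{(\Theta'-\Theta^*)V\}^T\Xi^*-(\Theta'V)^T(\Xi'-\Xi^*)+\langle DV,(\chi'-\chi^*)e\rangle_n.$$

We bound the supremum of the absolute value of each term.

The first term is linear in $V$, and $\|DV-\Phi^*\Theta^*V\|_n\le\|DV\|_n\le C$. Applying (11) to an orthonormal basis of $\mathcal T$ bounds its expected supremum by $C\epsilon_n$.

For the second term, (11) gives $E_X\|\Xi^*\|\le Cb^{-q/2}\epsilon_n$. By (13), its expected supremum is at most $Cb^{-q-1}\ell\epsilon_n\le C\epsilon_n$.

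For the third term, write $B'=B_*+\ell A$ with $\|A\|\le1$. Apply (12) to each of the at most $Cb^{-q}$ coordinates of $\Xi'-\Xi^*$, whose Lipschitz constants in $A^TX_{ij}$ are at most $Cb^{-q/2-1}\ell$. The total is at most $Cb^{-3q/2-1}\ell\epsilon_n\le C\epsilon_n$.

For the fourth term, let $x=DV$, let $\bar x$ be $x$ clipped to $[-1/\ell,1/\ell]$, and let $y=|x-\bar x|$. The product $(\chi'_{ij}-\chi^*_{ij})\bar x_{ij}$ is a $C$-Lipschitz function of $(A,V)^TX_{ij}$ vanishing at zero. By (12), it contributes at most $C\epsilon_n$ in expectation.

Since $e_{ij}\ge-1$, we have $|e_{ij}|\le e_{ij}+2$. The remainder of the fourth term is thus at most $\langle y,e\rangle_n+2m^{-2}\sum y_{ij}$. Inequality (12) applies to $\langle y,e\rangle_n$. Finally, $y_{ij}\le\ell|x_{ij}|y_{ij}$, and $y_{ij}\le C(\|V^TX_{ij}\|-H)_+$ when $\ell_0\le c/H$. Hence (8) gives

$$m^{-2}\sum y_{ij}\le\ell\|x\|_n\|y\|_n\le C\upsilon\ell.\qquad∎$$

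*Completion of the proof.* Suppose that $\Delta=B_*-B_t\in\mathcal T$ has norm at most $\ell=\ell_t$, and take $B'=B_t$. Lemma 4 is uniform in $B'$, so the dependence of $B_t$ on the edges is harmless.

By (T4), there is a $\theta_*$ with $\sup|\chi h_*-\theta_*^T\phi|\le Cb^s$. Taylor's theorem for small $x$, and the Lipschitz property otherwise, give

$$|\chi(u)\{h_*(u+x)-h_*(u)\}-\langle a_*(u),x\rangle|\le C\|x\|\min(1,\|x\|).$$

Using (6), we can therefore write the response in (3) as $D\Delta+\Phi'\theta_*+\beta+\chi'e$, where

$$|\beta_{ij}|\le Cb^s+C\|\Delta^TX_{ij}\|\,\omega_{ij},$$

$$\omega_{ij}=\min\{1,\ \ell_0+\|\Delta^TX_{ij}\|+\|(B_t-\tilde B)^TX_{ij}\|\}.$$

As $\|B_t-\tilde B\|\le2\ell_0$, inequality (7) gives $\|\omega\|_n\le C\ell_0$. Also $\|\Delta^TX_{ij}\|\le\ell H+\ell(\|\Delta^TX_{ij}\|/\ell-H)_+$. By (8) and $s=2q+2$,

$$\|\beta\|_n\le C\ell\{\ell_0^{1/(2q+1)}+H\ell_0+\upsilon\}.$$

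Put $D^\perp=D-\Phi'\Theta'$ and $V=\hat V-\Delta$. The normal equations for (3) give

$$\|D^\perp V\|_n^2=\langle D^\perp V,\beta+\chi'e\rangle_n.$$

By (7) and (9), $c\|V\|\le\|D^\perp V\|_n\le C\|V\|$. Lemma 4 now yields

$$\|\hat V-\Delta\|\le C\ell_t\{\ell_0^{1/(2q+1)}+H\ell_0+\upsilon\}+CN_t.\tag{14}$$

Choose $\upsilon$, and then $\ell_0$, so that the first term is at most $\ell_t/4$. Next choose $\eta$ by Lemma 1, then the remaining tuning constants as in §S3, and $C_0$ last.

For a constant $C_2\ge1$, let $t_*$ be the first index with $\ell_t\le C_2\epsilon_n$. The algorithm reaches $B_{t_*}$ because $\epsilon_n\ge1/n$. By Markov's inequality, the probability that the last term of (14) exceeds $\ell_t/4$ for some $t<t_*$ is at most

$$C\epsilon_n\sum_{t<t_*}\ell_t^{-1}\le C/C_2.$$

This is at most $\gamma/3$ for large $C_2$.

Outside that event, $\|B_t-B_*\|\le\ell_t$ implies that the update is accepted and that $\|B_{t+1}-B_*\|\le\ell_{t+1}$, for each $t<t_*$. The induction starts from (6). All later updates have total length at most $4\ell_{t_*}$, so $\|\hat B-B_*\|\le5C_2\epsilon_n$. Since $\tilde B^T\hat B=I_r$, the singular values of $\hat B$ are at least one. Therefore $\|P_{\hat B}-P_B\|\le2^{1/2}\|\hat B-B_*\|$, which proves the error bound.

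Step 1 costs $O(n^2+np^2)$ operations, and after it Step 2 has a bounded number of candidates. Step 3 solves $O(\log n)$ least squares problems with $O(n^2)$ rows and $O(n)$ columns. This gives the stated cost. ∎

### S5. Proof of Theorem 3

Let $X_i\sim N(0,I_p)$ and $\xi_i\sim N(0,I_r)$ be independent. Put $Y_i=B^TX_i+\tau_0\xi_i$ and $f=1/4+\exp(-\|Y_1-Y_2\|^2/2)/2$. The Gaussian Poincaré inequality gives $\tau\le\tau_0$, and

$$h(z,z')=\tfrac14+\tfrac12(1+2\tau_0^2)^{-r/2}\exp\{-\|z-z'\|^2/(2+4\tau_0^2)\}.$$

These links form a compact family for $\tau_0\in[0,1/2]$. The proof of Corollary 1 therefore supplies common class constants.

Revealing the $\xi_i$ shows that the Kullback–Leibler divergence between the models for $B$ and $B'$ is at most $Cn^2\rho\|B-B'\|^2$. When $\tau_0>0$, revealing the $Y_i$ instead bounds it by $n\|B-B'\|^2/(2\tau_0^2)$. It is thus at most $C\|B-B'\|^2/\sigma^2$, where $\sigma^2=1/(n^2\rho)+\tau_0^2/n$.

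Let $k=p-r$ and $x=c\min(\sigma,p^{-1/2})$, and let $u_1,\ldots,u_p$ be the standard basis. For $\omega\in\{-1,1\}^k$, let $B_\omega$ have columns

$$(1-kx^2)^{1/2}u_1+x\sum_{l=1}^k\omega_lu_{r+l},\quad u_2,\ldots,u_r.$$

For small $c$, models differing in one sign have total variation distance at most $1/2$. Under the uniform prior, any estimator of $\omega$ therefore makes at least $k/4$ errors on average. So for some $\omega$ it makes at least $k/8$ errors with probability at least $1/8$.

Estimate $\omega_l$ by the sign of the $(1,r+l)$ entry of $P_{\hat B}$. Each error contributes at least $x^2$ to $\|P_{\hat B}-P_{B_\omega}\|^2$. The result follows because $k\ge p/(r+1)$. ∎

### S6. Proof of Theorem 4

We use moment matching as in Damian et al. (2024), and a conditional low-degree calculation as in Bandeira et al. (2022).

Choose an even $k$ with $\alpha(k/2-1)\ge\kappa$. The smooth even functions supported in $[-1,1]$ form an infinite-dimensional space. Hence one of them, $h_0\not\equiv0$, satisfies $E\{h_0(2^{1/2}G)G^j\}=0$ for $0\le j<k$, where $G\sim N(0,1)$. Scale it so that $|h_0|\le1/4$.

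As in §S3, generate $W$ by accepting edges of an independent Erdős–Rényi graph $\Gamma$ with edge probability $\rho$. The law of $(\Gamma,W)$ does not depend on $B$. Extend $\mathbb Q$ by giving $(\Gamma,W)$ this law, independently of $X$.

Given $\Gamma$ and $B$, the likelihood ratio relative to $\mathbb Q$ is a product over the components $\mathcal C$ of $\Gamma$, with factors

$$L_{\mathcal C}(w,z)=\frac{{\rm pr}(W_{\mathcal C}=w\mid Z_{\mathcal C}=z,\Gamma)}{{\rm pr}(W_{\mathcal C}=w\mid\Gamma)}.$$

Expand $L_{\mathcal C}$ in orthonormal Hermite polynomials of $z$. Let $c_{\mathcal C,j}$ be the sum of the squared coefficients of total degree $j$, averaged over $W_{\mathcal C}$. Then $c_{\mathcal C,0}=1$, and the odd terms vanish because $h_0$ is even. If $\mathcal C$ has $|\mathcal C|$ edges, then

$$\sum_jc_{\mathcal C,j}=\sum_w\frac{E\{{\rm pr}(W_{\mathcal C}=w\mid Z_{\mathcal C},\Gamma)^2\mid\Gamma\}}{{\rm pr}(W_{\mathcal C}=w\mid\Gamma)}\le2^{|\mathcal C|}.$$

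For a single edge, $L_{\mathcal C}=1\pm2h_0(z_1-z_2)$, so $c_{\mathcal C,j}=0$ for $0<j<k$.

Put $m_2=\sum_{|\mathcal C|\ge2}2^{|\mathcal C|}$, and define $c_j\ge0$ by $\sum_jc_jt^j=\prod_{\mathcal C}\sum_jc_{\mathcal C,j}t^j$. The preceding facts give

$$\sum_jc_jt^j\le\exp(nt^k+m_2t^2)\qquad(0\le t\le1).\tag{15}$$

The hypotheses imply $d=n\rho\to0$. Counting connected subgraphs on $v$ nodes by a spanning tree and additional edges,

$$Em_2\le\sum_{v=3}^n\binom nvv^{v-2}(2\rho)^{v-1}(1+2\rho)^{v^2/2}\le n\sum_{v\ge3}{\rm e}^{v(1+d)}(2d)^{v-1}=O(nd^2)=o(p).$$

Let $N=p^{1-\alpha}$. By the choice of $k$, $np^{-k/2}N^{k/2-1}\to0$. We can therefore let $\Lambda\to\infty$ so slowly that

$$\Lambda N\le p,\qquad n(\Lambda/p)^{k/2}N^{k/2-1}\le1/2,$$

and the event $\mathcal E=\{m_2\le p/(2\Lambda)\}$ has probability tending to one. On $\mathcal E$, taking $t^2=\Lambda j/p$ in (15) gives $c_{2j}\le\{{\rm e}p/(\Lambda j)\}^j$ for $1\le j\le N/2$.

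A normalized Hermite polynomial of degree $j$ in $(B^TX_i)_i$ is orthogonal to all polynomials in $X$ of lower degree. Its inner product with the same polynomial in $(B'^TX_i)_i$ is $(B^TB')^j$, and its inner product with any different one is zero. Now average the likelihood ratio over $B$, subtract one, and project onto polynomials in $X$ of degree at most $N$. On $\mathcal E$, the squared norm of this projection, given $\Gamma$, is

$$\sum_{1\le j\le N/2}c_{2j}E(B^TB')^{2j}\le\sum_{j\ge1}({\rm e}/\Lambda)^j=o(1).$$

Here $B'$ is an independent copy of $B$, and we used $E(B^TB')^{2j}\le(2j-1)!!/p^j\le(j/p)^j$.

Centre $F$ so that $E_{\mathbb Q}F=0$. The Cauchy–Schwarz inequality, applied given $\Gamma$, yields

$$|E_{\mathbb P}(F1_{\mathcal E})-E_{\mathbb Q}(F1_{\mathcal E})|\le o(1)\,{\rm sd}_{\mathbb Q}(F).$$

The complement of $\mathcal E$ has probability $o(1)$ under both laws. It therefore contributes at most $o(1)\{{\rm sd}_{\mathbb Q}(F)+{\rm sd}_{\mathbb P}(F)+|E_{\mathbb P}F|\}$ to the difference of the means. Rearranging proves the theorem. ∎
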